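# Which Agents Make Communication Expressive? A Dichotomy for Multi-Focused Answer Sets over Finite Libraries

Claude

*Autonomous unpublished manuscript*

## Abstract

In communicating answer set programming (ASP), programs read each other's conclusions, and $n$ leaders successively discard the answer sets that are not minimal for them. With arbitrary normal programs, brave reasoning is $\Sigma^P_{n+1}$-complete. We determine which programs are responsible for this.

Fix any finite library of ground component programs. Consider networks built from copies of these programs and from relays, which only state facts and copy literals. If the input–output relations of the library are all Horn, all simple, all 2-affine or all separable, then brave reasoning is in NP for every fixed $n$. Every other library climbs the whole polynomial hierarchy: the problem is $\Sigma^P_{n-c}$-hard for a constant $c$ that depends on the library, and PSPACE-complete when $n$ is part of the input.

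For conjunctive queries we also find the exact complexity for every fixed $n\ge1$, except for one explicit family of libraries, where we locate it within a constant number of levels. For $n=0$ and conjunctive queries we prove a P/NP-complete dichotomy that extends Schaefer's theorem with constants and has three further tractable classes. Contrary to an earlier claim, focusing does not take simple programs beyond NP.

## 1 Introduction

Answer set programming describes the solutions of a problem as the stable models of a logic program. In *communicating* ASP, several programs cooperate by consulting each other's answer sets. Bauters et al. (2013) added a mechanism called *focusing*. Leaders take turns, and each keeps only the answer sets in which its own conclusions are minimal. For normal component programs and $n$ leaders, they showed that brave reasoning is $\Sigma^P_{n+1}$-complete.

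Their study was motivated by a question of attribution: how much of the power of such a system belongs to the agents, and how much to their communication? They compared simple, normal and disjunctive agents. In each of these classes, however, a single agent can already hold a circuit of any size. To separate the two sources of power, we fix a finite library of agents and let only the network grow. Communication is restricted to copying. The question then becomes: *which libraries does communication lift through the polynomial hierarchy?*

Small changes to an agent turn out to matter. Let $x_1,x_2$ be literals read from other agents. Networks built from the constraint $\leftarrow x_1,x_2$ are tractable for any number of leaders. With the constraint $\leftarrow \mathit{not}\ x_1,\mathit{not}\ x_2$, reasoning with $n$ leaders is $\Sigma^P_n$-complete. With the rule $y\leftarrow \mathit{not}\ x_1,\mathit{not}\ x_2$, it is $\Sigma^P_{n+1}$-complete.

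We answer the question for every finite library of ground programs, with conjunctions of literals as queries.

- Without leaders, brave reasoning is in P or NP-complete. There are seven tractable classes (Theorem 1).
- With leaders, four classes of libraries stay in NP for every fixed $n$. Every other library reaches all levels of the hierarchy, and PSPACE when $n$ is unbounded (Theorem 2). This split also holds for single-literal queries.
- Among the libraries that climb, we characterise those that reach $\Sigma^P_{n+1}$ by a condition on their prime implicates. The others lie in $\Sigma^P_n$ and, outside one explicit family, are complete for it (Theorem 3).

All the criteria can be read off the truth tables of the agents. The exact level in the exceptional family is left open.

Classifications of constraint languages do not give these results. Each literal in a network belongs to one agent, and there may be no way to require that the conclusions of two agents agree. This creates new tractable cases. It also creates libraries whose agents never constrain two inputs jointly. The main technical step is to show that a bounded number of leaders can amplify any indirect interaction between two inputs into a direct one.

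## 2 Background on answer set programming and Boolean relations

We use ground disjunctive programs with classical negation, negation-as-failure and constraints (Gelfond and Lifschitz 1991). An answer set is a consistent set of literals that is a minimal model of the reduct. The answer sets of a program form an antichain under inclusion. A *simple program* has neither disjunction nor negation-as-failure. Hardness refers to polynomial-time many-one reductions.

A *relation* is a set of $0/1$ assignments to finitely many variables, ordered pointwise. An *implicate* is a clause that all its tuples satisfy. It is *prime* if no proper subclause is an implicate. Two variables are *adjacent* if they occur in a common prime implicate, and *connected* if they are joined by a path of adjacent variables. We use three elementary facts:

- A partial assignment extends to a tuple iff it falsifies no prime implicate.
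- The prime implicates of a projection are the prime implicates that use only the retained variables.
- A nonempty relation is the product of its projections onto its connected components.

The following is immediate from primality.

**Lemma 1.** *Let $\ell_1,\dots,\ell_r$ be some of the literals of a prime implicate $C$. Make the other literals of $C$ false, and project onto the variables of $\ell_1,\dots,\ell_r$. The result excludes the assignment that makes every $\ell_i$ false, and contains each assignment that makes exactly one $\ell_i$ true.*

For $r=2$ the result is a two-literal clause, equality or disequality. These are exactly the binary relations that are not products.

A relation is *Horn*, *dual Horn* or *Krom* if each prime implicate has, respectively, at most one positive literal, at most one negative literal, or at most two literals. It is *affine* if it is defined by linear equations modulo 2. It is *2-affine* if it is defined by constants, equalities and disequalities. A set of relations has a property if all its members have it.

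**Fact 1** (Post 1941; Schaefer 1978; see Böhler et al. 2004). *Let $\Gamma$ be a set of relations that contains equality and both constants and is closed under conjunction and existential quantification. If $\Gamma$ is not Horn, dual Horn, Krom or affine, it contains all relations. If $\Gamma$ contains disequality, it consists of exactly the 2-affine, the Krom, the affine, or all relations.*

## 3 Communicating programs over a library

A communicating program is a finite set of component programs whose rule bodies may contain *situated literals* $R\!:\!l$, meaning that $l$ holds in component $R$. An answer set gives each component an answer set of the program obtained by evaluating its references to other components (Bauters et al. 2013).

**Definition 1.** A *template* is a component program whose references to other components have been replaced by placeholders, its *inputs*. Its *outputs* are its own literals, each regarded as a Boolean variable. Let $R(x)$ be its set of answer sets when the inputs have truth values $x$. We identify the template with the relation $R=\{(x,y):y\in R(x)\}$, which we assume is nonempty. A *library* $\mathcal L$ is a finite set of templates.

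A *relay* is a component in which each atom heads at most one rule, and each rule is a fact or has the form $a\leftarrow R\!:\!l$ for another component $R$. An *$\mathcal L$-network* consists of relays and instances of templates. Each input of an instance is fed by a literal of another component.

The answer sets of a network are the assignments that satisfy the relation of every component. We call them *solutions*. Relays supply constants and wires, and two relays that copy each other supply a *free variable*.

For a set $S$ of assignments and a set $Q$ of variables, let
$$\operatorname{Min}_Q(S)=\{s\in S:\text{there is no }s'\in S\text{ with }s'|_Q<s|_Q\}.$$
The *$(Q_1,\dots,Q_n)$-focused answer sets* are obtained from the solutions by applying $\operatorname{Min}_{Q_1},\dots,\operatorname{Min}_{Q_n}$ in this order. Here $Q_i$ is the set of literals of a component, the $i$-th leader. A relay can copy any set of variables, so we may treat the $Q_i$ as arbitrary sets.

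**Definition 2.** The input of $\mathrm{Brave}_n(\mathcal L)$ is an $\mathcal L$-network, $n$ leaders and a *query*. The query is a conjunction of situated literals, each possibly preceded by $\mathit{not}$. The question is whether some focused answer set satisfies the query. In $\mathrm{Brave}_*(\mathcal L)$, the number $n$ is part of the input.

To *pin* a variable is to discard the assignments in which it is $1$. Pins cost no leaders.

**Lemma 2.** *A sequence of $n$ focusing steps interleaved with pins is equivalent to $n$ focusing steps followed by pins. The latter can be made part of the query.*

Put $R^\uparrow=\{(x,y):y\ge y'\text{ for some }y'\in R(x)\}$ and $\mathcal L^\uparrow=\{R^\uparrow:R\in\mathcal L\}$. The prime implicates of $R^\uparrow$ are those of $R$ that have no negative output literal. Negative input literals and positive output literals are called *forward*.

A relation $R$ is *positive* if the prime implicates of $R^\uparrow$ have only forward literals. Equivalently, $R^\uparrow$ is closed under lowering inputs. It is *simple* if it is positive and $|R(x)|\le1$ for all $x$. Programs without negation-as-failure have positive relations, and simple programs have simple relations.

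A *gadget* is a network with some inputs left open, some variables pinned, and some variables displayed as outputs. It defines a relation on its inputs and displayed outputs. A *test* is a relation defined by a gadget that displays no outputs. Tests are closed under conjunction, substitution of constants and, through free variables, existential quantification. A *source* is a gadget without inputs whose two outputs $(u,u')$ can be $01$ and $10$, but not $00$.

Gadgets can carry out the restriction in Lemma 1. Inputs are fixed by constants or projected away by free variables, and outputs are fixed to $0$ by pins. Fixing an output to $1$ requires the test $x=1$.

**Lemma 3.**

1. *If $\mathcal L$ is not positive, then $x=1$ is a test.*
2. *If $|R(x)|\ge2$ for some $R\in\mathcal L$ and some $x$, then one instance of $R$, with constant inputs and pins, is a source.*
3. *If $\mathcal L$ is neither Horn nor simple, it has a source.*

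## 4 Simulating constraints with communication

We first ask which libraries can simulate arbitrary constraints without leaders.

**Definition 3.** A relation is *thin* if each prime implicate has at most one input literal.

A *demand* is a clause that consists of one positive input literal and any number of negative output literals. A relation is *guarded* if each prime implicate either is a demand, or has no positive input literal and at most two forward literals. It is *dual guarded* if exchanging $0$ and $1$ makes it guarded.

A library is *easy* if it is Horn, dual Horn, Krom, affine, thin, guarded or dual guarded.

**Theorem 1.** *For every finite library $\mathcal L$, $\mathrm{Brave}_0(\mathcal L)$ is in P if $\mathcal L$ is easy, and NP-complete otherwise.*

**Example 1.** The template $\{a;b\leftarrow,\ \ b;c\leftarrow,\ \ a;c\leftarrow\}$ makes exactly two of three atoms true. This relation belongs to none of Schaefer's classes. Together with the template $\{\leftarrow x_1,x_2\}$, it nevertheless forms a guarded library, which is tractable. If the first template is replaced by $\{a;b;c\leftarrow\}$, the problem becomes NP-complete.

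We measure the power of a library by the number of leaders it needs to express propositional logic.

**Definition 4.** A library $\mathcal L$ is *$k$-universal* if, from any 3-CNF $\varphi$, one can compute in polynomial time an $\mathcal L$-network and a sequence of $k$ focusing steps interleaved with pins, such that the surviving solutions, projected onto designated variables, are exactly the models of $\varphi$.

**Proposition 1.**

1. *If $\mathcal L$ is easy, then $\mathrm{Brave}_0(\mathcal L)$ is in P.*
2. *If $\mathcal L$ is positive and $\mathcal L^\uparrow$ is dual Horn or Krom, then one can decide in polynomial time whether a network with pins has a solution.*

**Proposition 2.** *A library $\mathcal L$ is $0$-universal in each of the following cases.*

1. *The relation $x=1$ is a test and $\mathcal L$ is not easy.*
2. *$\mathcal L$ is positive but not simple, and $\mathcal L^\uparrow$ is neither dual Horn nor Krom.*

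Theorem 1 follows. For hardness, apply Proposition 2(1) to $\mathcal L$ extended with the template $\leftarrow\mathit{not}\ x$, and move the instances of that template into the query.

## 5 Multi-focused answer sets

**Definition 5.** A relation is *separable* if it is a product of relations that each have at most one input. A library is *flat* if it is Horn, simple, 2-affine or separable.

**Theorem 2.** *Let $\mathcal L$ be a finite library.*

1. *If $\mathcal L$ is flat, then for every fixed $n$, $\mathrm{Brave}_n(\mathcal L)$ is in P if $\mathcal L$ is easy, and NP-complete otherwise.*
2. *If $\mathcal L$ is not flat, there is a constant $c$ such that $\mathrm{Brave}_n(\mathcal L)$ is $\Sigma^P_{n-c}$-hard for all $n>c$. Moreover, $\mathrm{Brave}_*(\mathcal L)$ is PSPACE-complete.*

*Part 2 also holds, with a possibly larger $c$, when the query is a single situated literal.*

To state the exact levels, let $\mathcal L^\circ=\mathcal L^\uparrow$ if $\mathcal L$ is positive, and $\mathcal L^\circ=\mathcal L$ otherwise. A positive library is *low* if $\mathcal L^\uparrow$ is dual Horn or Krom. A library that is not positive is *low* if it is easy. If $\mathcal L^\circ$ is thin, then $\mathcal L$ is low.

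**Theorem 3.** *Let $\mathcal L$ be a finite library that is not flat, and let $n\ge1$.*

1. *If $\mathcal L$ is not low, $\mathrm{Brave}_n(\mathcal L)$ is $\Sigma^P_{n+1}$-complete.*
2. *If $\mathcal L$ is low, $\mathrm{Brave}_n(\mathcal L)$ is in $\Sigma^P_n$. It is $\Sigma^P_n$-complete if, in addition, $\mathcal L^\circ$ is not thin.*

The two theorems rest on four propositions.

**Proposition 3.** *If $\mathcal L$ is Horn or simple, then $\mathrm{Brave}_*(\mathcal L)$ reduces to $\mathrm{Brave}_0(\mathcal L)$. If $\mathcal L$ is 2-affine or separable, then $\mathrm{Brave}_n(\mathcal L)$ is in P for every fixed $n$.*

**Proposition 4.**

1. *$\mathrm{Brave}_n(\mathcal L)$ is in $\Sigma^P_{n+1}$, and $\mathrm{Brave}_*(\mathcal L)$ is in PSPACE. If $\mathcal L$ is low and $n\ge1$, then $\mathrm{Brave}_n(\mathcal L)$ is in $\Sigma^P_n$.*
2. *If $\mathcal L$ is $k$-universal, then $\mathrm{Brave}_n(\mathcal L)$ is $\Sigma^P_{n+1-k}$-hard for $n\ge k$, and $\mathrm{Brave}_*(\mathcal L)$ is PSPACE-hard. With $k+1$ more leaders, a single-literal query suffices.*

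**Proposition 5.** *If $\mathcal L$ is not flat and $\mathcal L^\circ$ is not thin, then $\mathcal L$ is $1$-universal.*

**Proposition 6.** *If $\mathcal L$ is not flat and $\mathcal L^\circ$ is thin, then $\mathcal L$ is $k$-universal for some $k$.*

Theorem 2(1) follows from Proposition 3 and Theorem 1, because Horn, 2-affine and separable libraries are easy, and focusing on an empty relay does nothing. Theorem 2(2) follows from Propositions 4–6. For Theorem 3, a library that is neither flat nor low is $0$-universal by Lemma 3(1) and Proposition 2. Propositions 4 and 5 give the rest.

The proof of Proposition 3 also applies to simple programs of unbounded size.

**Corollary 1.** *Brave reasoning with multi-focused answer sets of communicating simple programs is in NP, even when the number of leaders is part of the input.*

Bauters et al. (2013) say that the complexity of focusing is the same for simple and for normal components. Their formal statement for simple components is an upper bound. By Corollary 1, the matching lower bound fails for $n\ge1$ unless the polynomial hierarchy collapses to NP.

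## 6 Case study: small libraries

Table 1 applies the classification to libraries of one or two templates. Each pair of braces encloses one template.

**Table 1.** Complexity of $\mathrm{Brave}_n$ for fixed $n\ge1$.

| Library | Class | Complexity |
|---|---|---|
| $\{\leftarrow x_1,x_2\}$ | Horn | P |
| $\{a;b;c\leftarrow x\}$ | separable | P |
| $\{y\leftarrow x_1,x_2\}$, $\{y\leftarrow x_1,\ \ y\leftarrow x_2\}$ | simple, not easy | NP-complete |
| $\{\leftarrow \mathit{not}\ x_1,\mathit{not}\ x_2\}$ | low | $\Sigma^P_n$-complete |
| $\{y\leftarrow x_1,\mathit{not}\ x_2,\ \ y\leftarrow x_2,\mathit{not}\ x_1\}$ | low | $\Sigma^P_n$-complete |
| $\{a;b\leftarrow\}$, $\{\leftarrow x_1,x_2\}$ | low | $\Sigma^P_n$-complete |
| $\{a\leftarrow x_1,\ \ a;b\leftarrow,\ \ b\leftarrow x_2\}$ | $\mathcal L^\circ$ thin | in $\Sigma^P_n$; $\Sigma^P_{n-c}$-hard for $n>c$ |
| $\{a;b;c\leftarrow\}$, $\{\leftarrow x_1,x_2\}$ | not low | $\Sigma^P_{n+1}$-complete |
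| $\{y\leftarrow \mathit{not}\ x_1,\mathit{not}\ x_2\}$ | not low | $\Sigma^P_{n+1}$-complete |

The first two rows show that neither a joint constraint nor a choice suffices on its own. The eighth row shows that the two together give the full power of normal programs. The agent in the seventh row accepts every input, and each of its rules mentions at most one input. Its inputs interact only through the choice between $a$ and $b$, and this is enough to climb the hierarchy.

## 7 Related work

Multi-focused answer sets, the $\Sigma^P_{n+1}$ upper bound and the encoding of quantified formulas used in Proposition 4 are due to Bauters et al. (2013). Their answer sets are closely related to the equilibria of multi-context systems (Brewka and Eiter 2007). Our proof of Theorem 1 does not use the antichain property of answer sets, so it applies to any finite library of contexts with Boolean inputs and outputs.

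For templates without outputs, Theorem 1 is Schaefer's (1978) theorem with constants. Restricting a prime implicate, as in Lemma 1, is a standard technique in that area. Kosub (2008) classified fixed-point existence for Boolean networks whose nodes compute total, single-output functions. Our components may be partial and nondeterministic, and may have several outputs. Feder and Ford (2006) studied a different two-sided restriction of Boolean constraint satisfaction, which bounds the occurrences of each variable. Here a variable is produced once but may be read any number of times.

Kirousis and Kolaitis (2004) and Durand et al. (2012) classified minimal-model inference over Boolean constraint languages. They treat a single minimisation, with variables shared freely between constraints. Truszczyński (2011) classified single disjunctive programs by the arities of their rules.

Cadoli et al. (2005) showed that nested circumscription climbs the polynomial hierarchy, and that it collapses for Horn theories without fixed letters. The Horn case of Proposition 3 is analogous. Their formalism can add constraints between minimisations, whereas all constraints of a network are present from the start. Amendola et al. (2019) reach the same complexity classes by quantifying explicitly over answer sets.

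## 8 Conclusions

For a finite library of ground programs, there are exactly four reasons why leaders can fail to climb the polynomial hierarchy, assuming that it does not collapse. The library may be Horn or simple, so that solvable networks have a least solution. It may be 2-affine, so that solutions split into independent binary choices. Or it may be separable, so that networks have bounded treewidth. In every other case, copying and focusing suffice to reach PSPACE.

Two questions remain. We have not determined the exact level for libraries that are not flat and have thin $\mathcal L^\circ$, nor whether $c$ can be chosen independently of the library. We have also not classified $\mathrm{Brave}_*$ for separable libraries, since our algorithm for them is polynomial only for fixed $n$.

## Appendix A Result proofs

We write NAND for $\neg x_1\vee\neg x_2$ and OR for $x_1\vee x_2$. For a set $A$ and an element $v$, we write $A+v$ and $A-v$ for insertion and removal.

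### Proof of Lemma 2

An assignment that lies below $s$ on $Q+v$ has $v=0$ whenever $s$ does. Hence
$$\operatorname{Min}_Q\bigl(S\cap[v=0]\bigr)=\operatorname{Min}_{Q+v}(S)\cap[v=0].$$
Repeated use of this identity moves every pin to the end. ∎

### Proof of Lemma 3

(1) Some prime implicate of some $R^\uparrow$ has a positive input literal $x$. It has no negative output literal, so Lemma 1 can be applied with pins alone. Keeping only $x$ gives the test $x=1$.

(2) The upward closure of the antichain $R(x)$ has no least element. It therefore has a prime implicate with at least two literals, all positive. Apply Lemma 1, keeping two of them.

(3) By (2), we may assume that $|R(x)|\le1$ throughout. Then $\mathcal L$ is not positive, so $x=1$ is a test. Some prime implicate has two positive literals. Keep these in Lemma 1, feeding any kept input with a free variable. ∎

### Proof of Proposition 1

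Regard the query as a set of instances of the templates $\leftarrow x$ and $\leftarrow\mathit{not}\ x$. These templates, wires and constants belong to all seven classes. So we need only decide whether a network has a solution. Schaefer's four classes are handled by the usual algorithms, and the dual guarded case is symmetric to the guarded one.

**Guarded libraries.** Let $P$ be the least set of variables that is closed under demands: if all outputs of a demand are in $P$, then so is the variable that feeds its input. Every solution makes $P$ true.

Let $\psi$ consist of the unit clauses for $P$ and the following clauses. Take each prime implicate of each component that is not a demand and whose negated outputs all lie in $P$, and delete those negated outputs. Then $\psi$ is a 2-CNF that every solution satisfies.

Conversely, let $s$ be a minimal model of $\psi$. For each component, form the partial assignment that gives the inputs their values in $s$, sets the outputs in $P$ to $1$, and sets the outputs that are $0$ in $s$ to $0$. It falsifies no demand, because $P$ is closed. It falsifies no other prime implicate, because $s$ satisfies $\psi$. So it extends to a tuple of the component.

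Together, the outputs of these tuples form an assignment $s'\le s$ that makes $P$ true. Each remaining clause of $\psi$ holds when its inputs are read from $s$ and its outputs from $s'$. Inputs occur only negatively in it, so it also holds in $s'$. By minimality $s'=s$, and $s$ is a solution. Solvability thus reduces to 2-SAT.

**Part 2.** Treat pins as instances of the positive template $\leftarrow x$. Use the same argument with $P=\emptyset$, and let $\psi$ consist of the prime implicates of $R^\uparrow$ for all components $R$. A prime implicate falsified by the partial assignment has no negative output literal, so it belongs to $\psi$. Inputs occur only negatively, by positivity. The formula $\psi$ is dual Horn or Krom.

**Thin libraries.** For a partial assignment $p$ to the outputs of a relation, let $K(p)$ be the set of input tuples compatible with $p$. Call the relation *cubical* if each $K(p)$ is a subcube, possibly empty. Thin relations are cubical, because every implicate of $K(p)$ contains an implicate with at most one literal.

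First propagate values. For each component, compute $K(p)$, where $p$ consists of its outputs fixed so far. If $K(p)$ fixes an input, fix the variable that feeds this input accordingly. Reject if some $K(p)$ is empty or some variable receives both values. When nothing changes, substitute the fixed values. Every component is now cubical and *total*, meaning that it accepts all values of its remaining inputs.

Say that an output $y$ *follows* an input $x$ if $y=x$ in all tuples or $y=\neg x$ in all tuples. If a cube is the union of two proper subcubes, they are opposite halves. So in a total cubical relation, either $y$ follows an input, or $K(y=e)$ is the whole cube for some $e$.

Draw an arrow from each follower to the variable that feeds the input it follows. The arrow is *negative* if the output negates that input. A cycle with an odd number of negative arrows rules out a solution. We show that a solution exists otherwise, which completes the algorithm.

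Start with the product of all components, with all inputs open. This relation is total and cubical. Close the links one at a time, each time identifying an input $x$ with the output $y$ that feeds it. Let $K'(p)$ denote the compatible inputs after closing the link, and suppose $K(p)\ne\emptyset$.

- If $K(p)$ fixes $x$ to $e$, then $K'(p)$ is $K(p,y=e)$ with the coordinate $x$ dropped.
- Suppose $K(p)$ leaves $x$ free. Under $p$, either some value of $y$ is compatible with all of $K(p)$, or $y$ follows an input. In both cases $K'(p)$ is all of $K(p)$ with $x$ dropped, unless $y=\neg x$ under $p$. In that case it is empty.

So the relation remains cubical, and it remains total unless $y=\neg x$ in all its tuples.

Now take $p=(z=e)$. If $K(p)$ is the whole cube, then $K'(p)$ is the whole cube or empty. Hence every output $z$ that follows an input $x'$ after the link is closed was a follower before. Either it already followed $x'$, or it followed $x$. In the latter case $y$ now follows $x'$, so $y$ was also a follower before. It did not follow $x$, since closing the link would then leave $y$ free. So it followed $x'$.

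By induction, an output follows an open input only if a path of arrows through closed links, with the corresponding sign, leads to that input. The case $y=\neg x$ would therefore give a cycle with an odd number of negative arrows. So all links can be closed, and a solution exists. ∎

### Proof of Proposition 2

**A sufficient condition.** Suppose NAND is a test, there is a source, and Lemma 1 can be applied to a prime implicate with three forward literals. We show that $\mathcal L$ is $0$-universal.

Represent each propositional variable by a source $(u,u')$ with NAND applied to its outputs, so that $u'=\neg u$. Every two-literal clause can be imposed on variables represented in this way.

Keep the three forward literals in Lemma 1, and define a test $T(m_1,m_2,m_3)$ as follows. If the $i$-th literal is an input literal, feed that input with $m_i$. If it is an output literal, apply NAND to that output and $m_i$. Then $T$ rejects $111$ and accepts $011$, $101$ and $110$. It is not closed under majority, so it is not Krom. By Fact 1, $T$ and the two-literal clauses define every three-literal clause. This gives $0$-universality.

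**Part 1.** Outputs can be fixed to either value. As $\mathcal L$ is not thin, Lemma 1 gives a binary test that is not a product.

Suppose equality is a test. Then every template is a test, since its outputs can be compared with further inputs. By Fact 1 every relation is a test, and we apply the clauses of $\varphi$ to free variables.

Suppose equality is not a test. It can be defined from disequality, from implication, and from NAND together with OR. So exactly one of NAND and OR is a test, and no other binary non-product relation is. The hypotheses are symmetric in $0$ and $1$, so assume that NAND is the test.

Consider a prime implicate with a positive input literal $x$. If it had another input literal, Lemma 1 would give OR, implication, equality or disequality as a test. If it had a positive output literal $y$, we could keep $x$ and $y$ and apply NAND to $y$ and a new input $z$. This would give the test $z\to x$. So the implicate is a demand.

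As $\mathcal L$ is not Horn, some prime implicate has two positive literals. Both must be outputs, and Lemma 1 gives a source. As $\mathcal L$ is not guarded, some prime implicate has three forward literals. The sufficient condition applies.

**Part 2.** The prime implicates of $\mathcal L^\uparrow$ have only forward literals, so Lemma 1 needs only pins. One of them has two input literals. Keeping these gives a test that rejects $11$ and accepts $01$ and $10$. It accepts $00$ by positivity, so it is NAND. Lemma 3(2) gives a source. As $\mathcal L^\uparrow$ is not Krom, some prime implicate has three forward literals. ∎

### Proof of Proposition 3 and Corollary 1

A solvable Horn network has a least solution, computable in polynomial time.

In a simple network, recomputing all outputs from the current assignment is a monotone partial map with a downward closed domain. Iterate it from the zero assignment. If the network has a solution, the iterates are defined, increase, and stay below every solution. They therefore reach a least solution. This takes polynomial time for simple programs of any size.

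If $s_0$ is the least element of $S$, then $\operatorname{Min}_Q(S)$ consists of the $s\in S$ that agree with $s_0$ on $Q$, and it still contains $s_0$. All focusing steps can thus be replaced by additions to the query. Without focusing, one can guess and check an answer set, which proves Corollary 1.

The solutions of a solvable 2-affine network form a product of blocks with at most two tuples each. Focusing acts on each block separately, and the query can be checked block by block.

In a separable network, split each component into factors with at most one input. Each factor reads from at most one factor, so each connected part of the resulting graph has at most one cycle. The factors have bounded size. Hence the network, viewed as a relational structure on its variables, has bounded treewidth.

Add unary predicates for the focus sets and the query. For fixed $n$, the recursive definition of a focused answer set is a fixed monadic second-order formula. Such formulas can be evaluated in polynomial time on structures of bounded treewidth (Courcelle 1990). ∎

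### Proof of Proposition 4

(1) Let $S_j$ be the set of survivors after $j$ leaders. Membership in $S_0$ is in P. Membership in $S_{j+1}$ requires membership in $S_j$ and the absence of a smaller element of $S_j$. So membership in $S_j$ is in $\Pi^P_j$, and it can be decided in polynomial space uniformly in $j$. Guessing the final answer set gives the first two bounds.

If $\mathcal L$ is low, solvability with pins is in P by Proposition 1. A solution $s$ fails to be in $S_1$ iff some solution is $0$ on all zeros of $s$ in $Q_1$ and on one more variable of $Q_1$. Thus membership in $S_1$ is in P, and every later level drops by one.

(2) Let $h_m$ be a 3-CNF over blocks $X_0,\dots,X_m$ of variables, and put $h_{j-1}=\neg\exists X_j\,h_j$. Deciding $\exists X_0\,h_0$ is $\Sigma^P_{m+1}$-complete for fixed $m$, and PSPACE-complete for unbounded $m$ (Stockmeyer 1976; Wrathall 1976).

Using auxiliary variables, write a 3-CNF $\varphi$ that leaves the blocks unconstrained and defines $\bar x=\neg x$ for each of their variables, $g_m=\neg h_m$, and $g_{j-1}=\neg g_j$ for $1\le j\le m$. Obtain its models with $k$ leaders. Then, for $j=m,\dots,1$, focus on
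$$\{g_j\}\cup\{x,\bar x:x\in X_0\cup\dots\cup X_{j-1}\}.$$

Before the step for $j$, every assignment to $X_0,\dots,X_j$ extends to a survivor, and all survivors satisfy $g_j=\neg h_j$. The step compares only survivors that agree on $X_0,\dots,X_{j-1}$. Among these, it keeps the ones with the least value of $g_j$, which is $\neg\exists X_j\,h_j=h_{j-1}$. This re-establishes the invariant for $j-1$. In the end, some survivor has $g_0=0$ iff $\exists X_0\,h_0$ holds. Lemma 2 completes the reduction with $k+m$ leaders.

Since $\varphi$ is satisfiable, each of the at most $k+1$ batches of pins is satisfied by some current survivor. It can therefore be replaced by focusing on the pinned variables. If $\varphi$ also defines $\bar g_0=\neg g_0$, the query is the single literal $\bar g_0$. ∎

### Proof of Proposition 5

We give two constructions and then show that one of them is available.

**Vertex covers.** Suppose that for every graph we can build a gadget whose outputs range over exactly its vertex covers. We use the standard graph for independent domination (Irving 1991). For each variable of $\varphi$, take two adjacent literal vertices. For each clause $C$, take a vertex $f_C$ adjacent to the literals of $C$. Add a vertex $g$ adjacent to every $f_C$.

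Focus on all vertices except $g$, and then pin $g$. In the survivors, the zeros outside $g$ form exactly the maximal independent sets of the graph without $g$ that avoid every $f_C$. Such a set contains one literal from each pair and a literal from each clause, and every such choice of literals occurs. The values of the negative literal vertices therefore range over the models of $\varphi$.

**Parity.** Suppose all affine relations are tests. Take variables $x$ and $\bar x=\neg x$ for each variable of $\varphi$. For each clause with literal values $m=(m_1,m_2,m_3)$, add variables $r$, $\bar r=\neg r$ and $y_i=m_i\oplus r$. Focus on all these variables except the $\bar r$.

For a fixed truth assignment, each clause independently has the two options $(r,y)=(0,m)$ and $(r,y)=(1,\bar m)$. The second is minimal iff $m\ne000$. Pinning every $\bar r$ thus leaves exactly the models of $\varphi$.

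**Availability.** There is a source by Lemma 3(3).

If OR is a test, free variables give vertex covers. If NAND is a test, take a source $(u_v,u'_v)$ for each vertex $v$, and apply NAND to $u'_v,u'_w$ for each edge $vw$. The $u_v$ then range over exactly the vertex covers.

If $\mathcal L$ is positive, NAND is a test, as in Proposition 2(2). Otherwise, Lemmas 3(1) and 1 give a binary non-product test. If it is neither OR nor NAND, then equality is a test. In that case the templates and the relation of the source are tests too. The latter is OR or disequality. If it is disequality, then, as $\mathcal L$ is not 2-affine, Fact 1 shows that all Krom relations or all affine relations are tests. ∎

### Proof of Proposition 6

Some template has $|R(x)|\ge2$ for some $x$. For positive $\mathcal L$, this holds because $\mathcal L$ is not simple. Otherwise $\mathcal L$ itself is thin. If no such template existed, each output would be constant or follow an input on the subcube of accepted inputs, and $\mathcal L$ would be separable.

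In either case $\mathcal L^\uparrow$ is thin, so the inputs accepted by a template form a subcube. Feed constants to the inputs that this subcube fixes. From now on we use only the resulting *total* templates. Among them there is still one that is not separable, one that is not 2-affine, and one with $|R(x)|\ge2$ for some $x$.

Take an acyclic network of total templates and relays, with some open inputs. For each value of these inputs separately, apply the same finite sequence of focusing steps and pins, and then project onto some variables. We call the resulting relation *realisable*. Realisable relations are closed under projecting away outputs, pinning outputs, and focusing on outputs. To *minimise* an output is to focus on it.

**Lemma 4.** *If $G(x;y)$ and $H(x,y;z)$ are realisable, with inputs before the semicolon, then so is their conjunction.*

*Proof.* For fixed inputs, the solutions of an acyclic network of total templates form a nonempty antichain, by induction along a topological order. Join the two networks and run the steps for $G$. The network for $H$ is total, so it does not affect these steps. Then run the steps for $H$, adding all variables of the network for $G$ to each focus set. By the antichain property, only solutions that agree on these variables are compared. ∎

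Focusing on the two outputs of the source from Lemma 3(2) realises a *choice* $(u,\bar u)$ with $\bar u=\neg u$. Choices take the place of free variables.

**Lemma 5.** *The relation $z=\neg x$, with input $x$, is realisable.*

*Proof.* Suppose some total template is not positive. A prime implicate of its upward closure contains a positive input literal $x$ and, by totality, an output literal $z$. Keep these two in Lemma 1 and minimise $z$. This gives $z=\neg x$.

Now suppose all total templates are positive, and let $R$ be one that is not separable. Since $R(x)$ consists of the minimal elements of $R^\uparrow(x)$, the relation $R^\uparrow$ is not separable either. So two inputs, one of which we call $x$, are connected in $R^\uparrow$. They are not adjacent, because $R^\uparrow$ is thin.

Feed each input $x_i$ other than $x$ with the output $\bar c_i$ of a choice, and display $c_i$. This realises a positive relation $G$ with the single input $x$. By positivity, $G^\uparrow$ is $R^\uparrow$ with each literal $\neg x_i$ renamed $c_i$.

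Regard the prime implicates of $G^\uparrow$ as sets, called *circuits*. Their elements, called *vertices*, are the outputs and the literal $t=\neg x$. A set of vertices is *independent* if it contains no circuit, that is, if its literals can all be false together.

Projecting away an output deletes the circuits through it. After pinning an independent set $F$ of outputs, a set $A$ is independent iff $A\cup F$ was independent before. In particular, if $F$ is a proper subset of a circuit $K$, then $K\setminus F$ becomes a circuit. Both operations preserve positivity and non-adjacency.

Among the positive realisable relations with one input in which some vertex is connected to $t$ but not adjacent to it, choose one with the fewest outputs. It has intersecting circuits $C\ni t$ and $C'\ni z$, where $z$ is not adjacent to $t$. By minimality, *for every such triple $(C,C',z)$, the union $C\cup C'$ contains all vertices.*

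Put $D=C\setminus(C'+t)$. Every circuit through $t$ meets $C'$, since otherwise it would be a proper subset of $C$. It forms such a triple with $C'$ and $z$, and therefore contains $D$.

*Case $D=\emptyset$.* Minimise the vertices of $C'-z$ one at a time, and then minimise $z$. If $x=0$, all of $C'-z$ becomes $0$, so $z=1$. If $x=1$, the set $A\subseteq C'-z$ that becomes $0$ is a proper subset, because $C-t\subseteq C'-z$. Both $A+t$ and $A+z$ are independent, and no circuit contains both $t$ and $z$. So $A+t+z$ is independent, and $z$ becomes $0$. Thus $z=\neg x$.

*Case $D\ne\emptyset$.* We claim that $(C'-z)\cup D$ is independent. Suppose it contains a circuit $K$. As $K$ is not a proper subset of $C'$ or of $C$, it meets $D$ and contains some $u\in C'\setminus C$.

The vertex $u$ is adjacent to $t$, since otherwise $(C,K,u)$ would be a triple whose union misses $z$. So some circuit $K'$ contains $t$ and $u$, and hence $D$. As $K\not\subseteq K'$, the circuit $K$ contains a second vertex of $C'$. After pinning $u$, the circuits $K'-u$, $K-u$ and $C'-u$ still connect $t$ to $z$. This contradicts minimality and proves the claim.

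Next, there is a vertex $u\in C'$ for which $(C'-u)\cup D$ is not independent. Otherwise, pinning $D$ would leave the intersecting circuits $C\setminus D$ and $C'$, again contradicting minimality. By the claim, $u\ne z$.

Pin $C'\setminus\{u,z\}$ and focus on $\{u,z\}$. No circuit through $t$ lies in $C'+t$. So for either value of $x$, exactly the options $(u,z)=(0,1)$ and $(u,z)=(1,0)$ survive. Now minimise the vertices of $D$ one at a time, with $u$ and $z$ added to each focus set. Let $d$ be the last of them.

- Under $(u,z)=(0,1)$, all of $D-d$ becomes $0$, and $d=x$. This follows from the claim, because $C\subseteq(C'-z)\cup D+t$ and all circuits through $t$ contain $D$.
- Under $(u,z)=(1,0)$, the set $D$ cannot be entirely $0$. The circuits through $t$ therefore play no role, and $d$ takes a value that does not depend on $x$.

Hence $d=x\vee u$ or $d=x\wedge z$. In the first case, minimise $d$ and then $z$. In the second, minimise $d$ and then $u$. Either way, $z=\neg x$. ∎

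We can now attach a complement to any output. This lets us fix an output to $1$ and maximise it. We can also *hold* an output during a focusing step, by adding it and its complement to the focus set. Then only tuples that agree on it are compared.

**Lemma 6.** *Some binary non-product relation on two inputs is realisable.*

*Proof.* Consider realisable relations $G$ with exactly two inputs $x$ and $b$. Let $W$ be the set of all variables other than $x$, including $b$. Let $U$ be the projection of $G$ onto $W$, and let $G_0,G_1\subseteq U$ be its fibres over $x=0$ and $x=1$. Call $G$ *linked* if all variables of $U$ are connected in $U$, and $G_0,G_1$ are both nonempty but not both equal to $U$. The second condition says that $x$ is adjacent to some variable.

A linked relation exists. Take a total template in which two inputs $x$ and $b$ are connected, and turn its other inputs into outputs by means of choices. Let $W$ be the connected component of $b$ after $x$ is projected away. Some prime implicate contains $x$ and meets $W$. Make its literals outside $W+x$ false, and project onto $W+x$. The variables just fixed lie in other factors of the projection without $x$, so the projection onto $W$ is unchanged. The result is linked.

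Suppose the lemma is false, and choose a linked $G$ with $|W|$ as small as possible. Then $W\ne\{b\}$. We construct a smaller linked relation in three steps.

*Step 1: there is a nonconstant function $f:U\to\{0,1\}$ such that one of the following relations is realisable:*
$$\{(x,w):w\in U,\ x=f(w)\}\qquad\text{or}\qquad\{(x,a,w):w\in U,\ a=f(w),\ a\le x\}.$$

Consider the shortest prime implicates $C$ of $G$ that contain $x$. They have at least two literals. None of them contains $b$, since Lemma 1 would then prove the present lemma. For each output $v$ in such a $C$, Lemma 1 realises a relation on $x$ and $v$ with two or three tuples.

Suppose three tuples occur for some $C$ and $v$. With negations, we obtain the relation $a\le x$ with input $x$ and output $a$. Negating the first input of $G$ if necessary, assume $G_0\ne U$. Feed this input with $a$, and minimise $a$ while holding the outputs in $W$. This gives the second form, where $f$ is the indicator of $U\setminus G_0$.

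Otherwise, reversing the signs of $x$ and $v$ in such a $C$ always gives an implicate. By Lemma 1, deleting the literal on $x$ from the new clause does not leave an implicate. So each prime subclause contains $x$, and the new clause is again a shortest prime implicate containing $x$. Repeating these reversals produces all sign patterns of the same parity on the variables of $C$. Hence $x$ is a function of the other variables, and $G$ itself has the first form. In this case we write $a$ for $x$.

*Step 2: shrinking $W$.* Choose a maximal proper subset $W'\subset W$ that contains $b$ and whose projection $U'$ has all its variables connected. Put $O=W\setminus W'$.

By maximality, each prime implicate of $U$ that meets both $W'$ and $O$ contains all of $O$. So after any one variable of $O$ is projected away, $U'$ is a factor of the result. For $p\in\{0,1\}^O$, let $U(p)\subseteq U'$ be the fibre of $U$ over $p$. It follows that
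$$U(p)\ne\emptyset\text{ and }p'\text{ differs from }p\text{ in one coordinate}\ \Longrightarrow\ U(p)\cup U(p')=U'.\tag{1}$$
As $U$ is connected, we can fix $p$ with $\emptyset\ne U(p)\ne U'$.

We now eliminate $O$, holding $a$ and the outputs in $W'$ in every focusing step. The aim is a relation $B$ on $a$ and $W'$ whose fibres satisfy
$$B_0\cup B_1=U',\qquad B_0,B_1\ne\emptyset,\qquad B_0\ne B_1.\tag{2}$$
Let $e$ be a value that $f$ takes over $p$. Let $q$ be a point nearest to $p$, in Hamming distance, over which $f$ takes the value $1-e$.

Suppose the distance is at most one. Restrict $O$ to an edge of the cube that contains $p$ and $q$, and project $O$ away. By (1), $B_0\cup B_1=U'$, and both values of $a$ occur. A tuple of $U'\setminus U(p)$ has only one extension on this edge, so it lies in only one of $B_0$ and $B_1$. Thus (2) holds.

Suppose the distance is at least two. Choose a coordinate $v$ on which $p$ and $q$ differ, and obtain $p'$ and $q'$ from them by flipping $v$. Over $p$, $p'$ and $q'$, the function $f$ takes only the value $e$. Let $T$ be the nonempty set of $w'\in U(q)$ with $f(q,w')=1-e$.

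- If $T\ne U'$, restrict $O$ to the edge $\{q,q'\}$ and project it away. Then $B_{1-e}=T$, and $B_e\supseteq U'\setminus T$ by (1).
- If $T=U'$, fix the coordinates on which $p$ and $q$ agree. In the remaining subcube, $f$ takes the value $1-e$ only over $q$. Minimise or maximise the remaining coordinates one at a time towards their values in $p$, taking $v$ last. For $a=1-e$, the point $q$ survives for every $w'\in U'$. For $a=e$, the survivor is $p$ if $w'\in U(p)$, and by (1) it is $p'$ otherwise. Fix $v$ to its value in $q$, and project $O$ away. Then $B_{1-e}=U'$ and $B_e=U'\setminus U(p)$.

In both cases (2) holds.

*Step 3: returning to a linked relation.* If Step 1 gave the first form, then $B$ is linked. Otherwise, because $a$ was held throughout, we have realised $B(a,w')\wedge a\le x$.

If $B_0\ne U'$, project away $a$. The fibres over $x=0$ and $x=1$ are then $B_0$ and $U'$. If $B_0=U'$, maximise $a$ while holding the outputs in $W'$, pin $a$, and project it away. The fibres are then $U'$ and $U'\setminus B_1$.

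In every case we obtain a linked relation with $W'$ in place of $W$. This contradicts the choice of $G$. ∎

We can now finish the proof of Proposition 6. By Lemmas 5 and 6, equality and disequality of two inputs are realisable. The realisable relations without outputs include both constants. They are closed under conjunction and, through choices, under existential quantification. They also include each total template, with its outputs compared to further inputs. One of these templates is not 2-affine, so by Fact 1 they include all Krom relations or all affine relations.

Apply the corresponding construction from Proposition 5 to a single clause, and compare its designated variables with three inputs. This realises $x_1\vee x_2\vee x_3$ as a relation on inputs, using a fixed number of focusing steps.

Given a 3-CNF $\varphi$, take one choice for each variable and one copy of this clause network for each clause. First run the steps of all choices in parallel, by taking unions of corresponding focus sets. Then run the steps of all clause networks in parallel, adding all variables of the choice networks to each focus set, as in Lemma 4.

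Parallel execution is correct because the minimal elements of a product are the tuples of minimal elements of its factors. The survivors project onto exactly the models of $\varphi$, and the number of focusing steps depends only on $\mathcal L$. ∎
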